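\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\score}{\mathsf{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pml}{\mathrm{part}}
\newcommand{\sm}{\mathrm{sum}}
\newcommand{\wsb}{\mathrm{wsb}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Attraction and repulsion in species tree estimation: opposite biases of partitioned likelihood and summary methods on four taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenomic studies often analyze the same loci twice, by partitioned maximum likelihood and by a summary method, and trust the branches on which the two agree.
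Roch, Nute and Warnow showed that, for every locus length $L$, both methods can converge to the same wrong tree. Their examples have pendant branches that shrink as $L$ grows.
We ask whether the methods can be wrong together when the pendant lengths are fixed and only the internal branch is short.
For four taxa under the symmetric two-state model, with all loci evolving on one tree, we prove that they cannot, once $L$ exceeds a bound that depends on the pendant lengths but {\em not} on the internal length $f$.
Beyond this bound the two biases have opposite directions.
Fully partitioned likelihood can err only by joining long branches. Where it is vulnerable, it fails when $f$ is below a threshold of order $1/L$.
Summary methods that select the most frequent maximum likelihood gene tree can err only by separating long branches, and their threshold has order $1/\sqrt{L}$.
Under the multispecies coalescent with distinct pendant lengths, agreement in the limit still implies correctness for large $L$ if the population parameters are at most a small constant times $1/L$. This order cannot be improved in general.
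\end{abstract}

\section*{Introduction}

There are two standard ways to estimate a species tree from many loci while giving each locus its own branch lengths.
Fully partitioned maximum likelihood (ML) adds up the optimized log-likelihoods of the loci and returns the topology with the best total.
A summary method, such as ASTRAL \cite{astral}, estimates a tree for each locus and then combines the topologies.
It is common to run both and to read their agreement as evidence that the answer is right.

Roch, Nute and Warnow \cite{RNW} showed that this reading can fail when the number of loci grows but the number $L$ of sites per locus does not.
For every $L$ they constructed a four-taxon tree in the Felsenstein zone \cite{Felsenstein} on which both approaches converge to the topology that joins the two long branches.
The same happens for their WSB* pipeline, a version of weighted statistical binning \cite{WSB} that discards poorly supported genes.
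They attribute all three failures to long-branch attraction.
Consistency at bounded $L$ is known for some other procedures, including certain summary methods under a molecular clock \cite{RochWarnow} and a distance method that bypasses gene trees \cite{METAL}.

In the examples of \cite{RNW}, all five branch lengths are made small after $L$ has been chosen, so that a typical locus has no variable site.
A rapid ancient radiation looks different. Its pendant branches carry many substitutions, and the difficulty is an internal branch whose length $f$ may be arbitrarily small.
This leads to our question: {\em if the pendant lengths are fixed and the loci are long, but $f$ is unrestricted, can partitioned likelihood and a summary method converge to the same wrong tree?}

The closest earlier work concerns ML near the star tree.
Susko developed Gaussian approximations for bootstrap support \cite{Susko2008} and for the probability that ML returns each topology \cite{Susko2011}.
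Using the latter, he found that ML on one long alignment tends to place long branches apart, although attraction can dominate on shorter alignments.
(The term long-branch repulsion was used earlier by Siddall \cite{Siddall}.)
Susko and Roger \cite{SuskoRoger} argued that trees with long branches together have larger effective model spaces, and reported that attraction is especially pronounced with partitioned data.
Each of the two biases has therefore been observed.
To our knowledge, neither direction has been proved for all pendant lengths, and the resulting zones of inconsistency have not been determined.

We determine these zones for four taxa under the Cavender--Farris--Neyman (CFN) model.
Suppose that all loci evolve on one tree and that $L$ exceeds a bound depending only on its pendant lengths (and, for WSB*, on a fixed support threshold of at least $1/2$).
A single explicit index measures how far a topology joins long branches, and we show the following.
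\begin{itemize}
\item Partitioned ML can prefer a wrong topology only if its index is larger than that of the true one. It does so when $f$ is below a threshold asymptotic to $\kappa/L$, and we give $\kappa$ in closed form.
\item Summary methods and WSB* can prefer a wrong topology only if its index is smaller than that of the true one. The critical value of $f$ then has order $1/\sqrt L$.
\item Hence, however short the internal branch is, partitioned ML never converges to the same wrong tree as either of the other two methods.
\end{itemize}
When the pendant lengths are distinct, the last conclusion extends to locus-specific branch lengths that keep the same order and stay in a compact range. It also extends to the multispecies coalescent (MSC) with population parameters up to a small multiple of $1/L$, but not in general to a large multiple.

\section*{Multi-locus evolution on four taxa}

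The taxa are $a,b,c,d$, and the three topologies are $\tree_1=ab|cd$, $\tree_2=ac|bd$ and $\tree_3=ad|bc$.
Under the CFN model a site has a uniform state in $\{-1,1\}$ at any one vertex, and the state changes along a branch of length $t$ with probability $\frac12(1-e^{-2t})$.
The true topology is always $\tree_1$. It has pendant lengths $\lambda=(\lambda_a,\lambda_b,\lambda_c,\lambda_d)\in(0,\infty)^4$ and internal length $f$.
Unless stated otherwise, the data are $m$ independent loci, each made of $L$ independent sites from this tree.

Each method gives every topology $\tree_i$ a {\em score} $\score_i$, computed from the law of one locus.
\begin{itemize}
\item {\em Fully partitioned ML} optimizes the branch lengths over $[0,\infty]$ separately for each locus and adds the log-likelihoods.
Its score $\score_i^\pml$ is the expected maximum log-likelihood of a locus on $\tree_i$, minus the same quantity for the star topology.

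\item A {\em summary method} returns the most frequent ML gene tree. This is the four-taxon behavior of the methods called reasonable in \cite{RNW}. As there, ties between ML topologies are broken uniformly at random.
The score $\score_i^\sm$ is the probability that the ML gene tree is $\tree_i$.

\item The {\em WSB* pipeline} with threshold $B$ keeps the genes whose ML tree has bootstrap support above $B$. As in \cite{RNW}, support is the exact probability of recovering that tree from a resampled locus.
The retained genes are put into as few conflict-free bins as possible, each bin is analyzed by partitioned ML, and the resulting trees go to a summary method with the bin sizes as weights.
On four taxa there is one bin for each topology. The bin eventually returns that topology, which is optimal for all its genes and uniquely optimal for a gene whose sites all display its split \cite[Lemma 2]{RNW}.
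So the score $\score_i^\wsb$ is the probability that the ML gene tree is $\tree_i$ and has support above $B$.
\end{itemize}
A method {\em prefers} $\tree_i$ to $\tree_j$ if $\score_i>\score_j$. Its {\em limit trees} are the topologies of maximal score.
By the strong law of large numbers, almost surely its output is a limit tree for all large $m$.

The results are stated in terms of $x_u=e^{4\lambda_u}-1$ and the {\em pairing indices}
\[
v_1=x_ax_b+x_cx_d,\qquad v_2=x_ax_c+x_bx_d,\qquad v_3=x_ax_d+x_bx_c .
\]
Differences of indices factor; for instance,
\begin{equation}\label{eq:factor}
v_1-v_2=(x_a-x_d)(x_b-x_c).
\end{equation}
Thus the index is largest for the topology that pairs the two longest branches, and smallest for the one that pairs the longest branch with the shortest.

\paragraph{Attraction in partitioned maximum likelihood}
Only a rival of larger index can mislead partitioned ML.

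\begin{thm}[Zone of inconsistency of partitioned ML]\label{thm:part}
For every $\lambda$ there is $L_0$ such that the following holds for all $L\ge L_0$ and $j\in\{2,3\}$.
\begin{enumerate}
\item[(a)] If $v_j\le v_1$, partitioned ML prefers $\tree_1$ to $\tree_j$ for every $f>0$.
\item[(b)] If $v_j>v_1$, there is $f_j^\pml(L)>0$ such that it prefers $\tree_j$ to $\tree_1$ for $f<f_j^\pml(L)$, and $\tree_1$ to $\tree_j$ for $f>f_j^\pml(L)$.
As $L\to\infty$, we have $L f_j^\pml(L)\to\kappa_j\in(0,\infty)$, where $\kappa_j$ is given by \eqref{eq:kappa}.
\end{enumerate}
\end{thm}

\paragraph{Repulsion in summary methods and binning}
For methods that count gene trees the inequalities are reversed, and the zone is much wider.

\begin{thm}[Zone of inconsistency of summary methods]\label{thm:sum}
For every $\lambda$ there is $L_0$ such that the following holds for all $L\ge L_0$ and $j\in\{2,3\}$.
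\begin{enumerate}
\item[(a)] If $v_j\ge v_1$, a summary method prefers $\tree_1$ to $\tree_j$ for every $f>0$.
\item[(b)] If $v_j<v_1$, there is $f_j^\sm(L)>0$ such that it prefers $\tree_j$ to $\tree_1$ for $f<f_j^\sm(L)$, and $\tree_1$ to $\tree_j$ for $f>f_j^\sm(L)$.
As $L\to\infty$, $\sqrt L\, f_j^\sm(L)$ converges to a limit $\kappa_j'\in(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{thm}[Zone of inconsistency of WSB*]\label{thm:wsb}
For every $\lambda$ and $B\in[\frac12,1)$ there are $L_0$ and $c,C>0$ such that the following holds for all $L\ge L_0$ and $j\in\{2,3\}$.
\begin{enumerate}
\item[(a)] If $v_j\ge v_1$, WSB* prefers $\tree_1$ to $\tree_j$ for every $f>0$.
\item[(b)] If $v_j<v_1$, it prefers $\tree_j$ to $\tree_1$ for $f\le c/\sqrt L$, and $\tree_1$ to $\tree_j$ for $f\ge C/\sqrt L$.
\end{enumerate}
\end{thm}

From now on $B\in[\frac12,1)$ is fixed, and constants may depend on it.
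The two classical test cases below have $v_2>v_1=v_3$ and $v_1>v_2=v_3$ respectively, so the theorems give the following.

\begin{cor}[Felsenstein and Farris trees]\label{cor:zones}
Let $L\ge L_0(\lambda)$.
\begin{enumerate}
\item[(a)] If $\lambda_a=\lambda_c>\lambda_b=\lambda_d$, summary methods and WSB* converge to the true tree for every $f>0$. Partitioned ML converges to $ac|bd$ for $0<f<f_2^\pml(L)$.
\item[(b)] If $\lambda_a=\lambda_b>\lambda_c=\lambda_d$, partitioned ML converges to the true tree for every $f>0$. The true tree is not a limit tree of a summary method for $0<f<f_2^\sm(L)$.
\end{enumerate}
\end{cor}

\paragraph{Agreement between the methods}
Say that {\em agreement is reliable} if no wrong topology is a limit tree both of partitioned ML and of one of the other two methods.
In that case, almost surely, for all large $m$, whenever partitioned ML returns the same tree as one of the others, that tree is correct.

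\begin{thm}[Reliability of agreement]\label{thm:agree}
\hfill
\begin{enumerate}
\item[(a)] For every $\lambda$ there is $L_0$ such that agreement is reliable for all $L\ge L_0$ and all $f>0$.
\item[(b)] Let $\mathcal K\subset(0,\infty)^4$ be a compact set on which the four pendant lengths are distinct and always in the same order.
There is $L_0$, depending only on $\mathcal K$ and $B$, such that agreement is reliable for $L\ge L_0$ whenever the loci evolve on $\tree_1$ with i.i.d.\ branch lengths $(\lambda,f)\in\mathcal K\times(0,\infty)$.
\end{enumerate}
\end{thm}

Under the MSC+CFN model, one lineage is sampled from each leaf of a rooted species tree whose branch lengths are in substitution units.
In population $e$ each pair of lineages coalesces at rate $2/\theta_e$, and the sites of a locus evolve on the resulting gene tree.
We assume that the unrooted species tree is $\tree_1$ with lengths $(\lambda,f)$, and we let $\theta$ be the largest $\theta_e$ among the ancestral populations.

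\begin{thm}[Agreement under the MSC+CFN model]\label{thm:msc}
Fix $\lambda$ with four distinct entries.
\begin{enumerate}
\item[(a)] There are $c>0$ and $L_0$ such that agreement is reliable whenever $L\ge L_0$ and $\theta\le c/L$, for every $f>0$ and every position of the root.
\item[(b)] Suppose that $v_1$ is not the smallest index. For every sufficiently large constant $K$ and all $L\ge L_0(\lambda,K)$, there is a species tree with $f>0$ and all $\theta_e=K/L$ on which the three methods converge to the same wrong topology, namely the one of smallest index.
\end{enumerate}
\end{thm}
\noindent Part (a) allows $f$ to be much smaller than $\theta$. It therefore covers arbitrarily high levels of incomplete lineage sorting.

\section*{Theoretical framework}

The proofs expand around the star tree $f=0$. We state the main steps here and prove them in the Appendix.

\paragraph{Setting for analysis}
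A {\em pattern} is a site up to a global change of sign, so there are eight patterns.
Let $p_f$ be their law on the true tree, let $p=p_0$, and let $\hat q$ be their empirical law in one locus.
For a law $q$, let $\ell_i(q)$ be the maximum of $\sum_\chi q(\chi)\log p'(\chi)$ over the laws $p'$ arising on $\tree_i$. Define $\ell_\star(q)$ in the same way for the star topology.
Then $\score_i^\pml=L\,\E[\ell_i(\hat q)-\ell_\star(\hat q)]$.

Let $\HH$ be the seven-dimensional space of functions of the pattern that have mean zero under $p$, with inner product $\langle g,h\rangle=\E_p[gh]$.
Let $\VV\subset\HH$ be spanned by the four derivatives $\partial\log p/\partial\lambda_u$, and let $\NN=\VV^\perp$.
Let $d_i\in\HH$ be the derivative of the log-probability of a pattern with respect to the internal length of $\tree_i$, taken at the star tree.

Write $E_3,E_4$ for the elementary symmetric polynomials of degrees $3$ and $4$ in $x_a,x_b,x_c,x_d$, and put
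\[
v_0=\frac{E_3+E_4}{4},\qquad \beta=\frac{E_4}{E_3+E_4},\qquad N=\sum_{i=0}^3\frac1{v_i},\qquad \mu_i=\frac1{Nv_i}\quad(0\le i\le 3).
\]
The $\mu_i$ are positive and sum to one. From now on $i,j,k$ range over $\{1,2,3\}$. Put
\[
w_i=\mu_i(1-\mu_i),\qquad r_i=\sqrt{\frac{\mu_i}{1-\mu_i}},\qquad M=\sum_{j}\Big(\mu_j+\frac{\mu_0}2\Big)w_j .
\]
Note that $v_i>v_j$, $\mu_i<\mu_j$ and $r_i<r_j$ are equivalent.

\begin{lem}[Geometry at the star tree]\label{lem:geom}
The projection of $d_i$ on $\NN$ is $4\sqrt{Nw_i}\,S_i$, where $S_1,S_2,S_3$ are unit vectors that form a basis of $\NN$.
For $i\ne j$ we have $\langle S_i,S_j\rangle=-r_ir_j$. The inverse of the Gram matrix of the $S_i$ has positive entries.
\end{lem}

\begin{lem}[Signed root of the likelihood ratio]\label{lem:root}
Near $p$ there is a smooth function $R_i$ such that $\ell_i-\ell_\star=\frac12(R_i)_+^2$ and
\[
R_i\big(p(1+h)\big)=\langle S_i,h\rangle+Q_i(h)+\bigo(\|h\|^3),\qquad h\in\HH .
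\]
The quadratic form $Q_i$ satisfies $Q_i(S_i)=-\frac16\E_p S_i^3$. Its trace on the orthogonal complement of $S_i$ in $\HH$ is $N^{3/2}E_4\,r_i(M-w_i)$.
\end{lem}

For $y\in\HH$ put $Z_i(y)=\langle S_i,y\rangle$, and define the cones
\[
C_i=\{Z_i>\max(0,Z_j,Z_k)\},\qquad C_0=\{Z_1,Z_2,Z_3<0\},
\]
where $\{i,j,k\}=\{1,2,3\}$.
Let $X$ be a standard Gaussian vector in $\HH$. For each method define $\Psi_i(h)=\E\,\psi_i(h+X)$, where
\[
\psi_i^\pml=\tfrac12(Z_i)_+^2,\qquad
\psi_i^\sm=\one_{C_i}+\tfrac13\one_{C_0},\qquad
\psi_i^\wsb=\psi_i^\sm\,\one\{\Psi_i^\sm>B\}.
\]
Let $\Psi_{i,L}(h)$ be the score of $\tree_i$ when the sites have law $p(1+h/\sqrt L)$.
The next lemma is a differentiable form of the usual asymptotics at a boundary point \cite{Chernoff,Susko2008,Susko2011}.

\begin{lem}[Gaussian limit]\label{lem:limit}
For each of the three methods, $\Psi_{i,L}\to\Psi_i$ and $\nabla\Psi_{i,L}\to\nabla\Psi_i$ uniformly on compact subsets of $\HH$.
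\end{lem}

Let $D_{j,L}(\delta)$ be the value of $\score_1-\score_j$ at $f=\delta/(4\sqrt{Nw_1L})$, and put
\[
D_j(\delta)=\Psi_1(\delta S_1)-\Psi_j(\delta S_1).
\]
As a function of $\delta$, the vector $\sqrt L(p_f/p-1)$ converges to $\delta d_1/(4\sqrt{Nw_1})$, together with its derivative. Moreover $\Psi_i(h)$ depends only on the projection of $h$ on $\NN$. So Lemmas~\ref{lem:geom} and~\ref{lem:limit} give
\begin{equation}\label{eq:C1}
D_{j,L}\to D_j\quad\text{and}\quad D_{j,L}'\to D_j'\quad\text{uniformly on bounded subsets of }[0,\infty).
\end{equation}
Larger values of $f$ are covered by a direct estimate. Write $\bar f=\min(f,1)$.

\begin{lem}[Longer internal branches]\label{lem:long}
There are $c,K_0>0$ such that, for $L\ge K_0^2$, $f\ge K_0/\sqrt L$ and $j\in\{2,3\}$, the difference $\score_1-\score_j$ is at least $cL\bar f^2$ for partitioned ML, and at least $\frac12$ for the other two methods.
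\end{lem}

\paragraph{Basic claims}
For $\{i,j,k\}=\{1,2,3\}$ define
\begin{align*}
W_i'&=(1-\mu_i)(\mu_0+2\mu_i)-\frac{\mu_i\big[\mu_j^2(\mu_0+2\mu_j)+\mu_k^2(\mu_0+2\mu_k)\big]}{(1-\mu_i)^2},\\
W_i''&=1+2\mu_i+\frac{\mu_i\big[2\mu_j^2+2\mu_k^2-\mu_0^2\big]}{(1-\mu_i)^2},\\
W_i&=(1-\beta)W_i'+\beta\mu_0W_i'',\qquad\quad
\Gamma_i=\sqrt{w_i}\,W_i+6\beta r_i(w_i-M).
\end{align*}

\begin{claim}[Partitioned ML: star tree]\label{claim:part}
\hfill
\begin{enumerate}
\item[(a)] At $f=0$,
\[
\score_i^\pml=\frac14+\frac{b_i+o(1)}{\sqrt{2\pi L}},\qquad\text{where}\quad b_i=-\frac{2\sqrt N}{3\mu_0}\,\Gamma_i .
\]
\item[(b)] If $v_i>v_j$, then $b_i>b_j$.
\end{enumerate}
\end{claim}

\begin{claim}[Summary methods: Gaussian limit]\label{claim:sum}
If $v_i>v_j$, then $\Psi_i^\sm(0)<\Psi_j^\sm(0)$. For $j\in\{2,3\}$, the function $D_j^\sm$ has positive derivative on $[0,\infty)$.
\end{claim}

\begin{claim}[WSB* pipeline: Gaussian limit]\label{claim:wsb}
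If $v_i>v_j$, then $\Psi_i^\wsb(0)<\Psi_j^\wsb(0)$. If $j\in\{2,3\}$ and $v_j\ge v_1$, then $D_j^\wsb(\delta)>0$ for all $\delta>0$. If moreover $v_j=v_1$, then $D_j^\wsb$ has positive derivative at $0$.
\end{claim}

\paragraph{Analysis of the two biases}
The three resolutions of the star tree point in the directions $S_1,S_2,S_3$.
To first order, the vote of a gene goes to the direction closest to its sampling noise.
By Lemma~\ref{lem:geom}, the topology of smallest index makes the widest angles with the other two, and so it collects the most votes.
This bias has order $1$, while the signal has order $f\sqrt L$. The two balance when $f$ has order $1/\sqrt L$.

Partitioned ML averages the log-likelihoods before comparing them, so the angles do not enter its bias at first order: every topology gains $\frac14$ over the star.
What remains is a bias of order $1/\sqrt L$, caused by the skewness of $S_i$ and the curvature of the star model. It balances the signal when $f$ has order $1/L$.
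The constant in Theorem~\ref{thm:part} is
\begin{equation}\label{eq:kappa}
\kappa_j=\frac{\Gamma_1-\Gamma_j}{6\mu_0\sqrt{w_1}\,(1+r_1r_j)} .
\end{equation}
Expansions of signed likelihood roots are classical \cite{BNC}, as is bias from parameters that are re-estimated in every block of data \cite{NeymanScott}. The main work here is to evaluate the coefficients $b_i$ and to order them for every $\lambda$.

\section*{Discussion}

The failures found in \cite{RNW} look alike on nearly invariant loci, but they separate as the loci grow.
On a Felsenstein tree with long loci and a very short internal branch, the true topology is the most frequent ML gene tree, and yet partitioned ML converges to the wrong one (Corollary~\ref{cor:zones}).
In this regime, the error of partitioned ML cannot be explained by the individual loci voting for the wrong tree.

The thresholds also say how long the loci must be.
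Fix $\lambda$ and let $f\to0$. A rival of larger index stops misleading partitioned ML at $L\sim\kappa_j/f$. A rival of smaller index stops misleading a summary method only at $L\sim(\kappa_j'/f)^2$.
The latter is the order needed to resolve the quartet from a single gene \cite{SteelSzekely}.

The constant $\kappa_j$ has a simple form for short pendant branches. If $\lambda\to0$ with fixed ratios, then $\mu_0\to1$, $\beta\to0$ and $\Gamma_i\sim\sqrt{\mu_i}$, so
\[
\kappa_j=\frac16\Big(1-\sqrt{v_1/v_j}\Big)+o(1).
\]
In this iterated limit, partitioned ML needs no more than one sixth of an expected substitution per locus on the internal branch.

Our results have several limits.
The bound $L_0$ is not explicit, and the examples of \cite{RNW} show that it cannot be uniform over all pendant lengths.
The support threshold $B$ is fixed here, whereas in \cite{RNW} it tends to $1$ with $L$.
Reliability of agreement says nothing about data sets on which the methods disagree. If $v_1$ lies strictly between $v_2$ and $v_3$ and $f$ is small, they disagree and are all wrong.
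Finally, the signs of the biases come from formulas specific to four taxa and two states, and we make no claim about larger trees or nucleotide models.

\section*{Conclusion}

On a four-taxon CFN tree, with loci that are long enough for its pendant lengths, partitioned likelihood and summary methods are biased in opposite directions and on different scales.
Each can be inconsistent, but their agreement in the limit certifies the topology without any lower bound on the internal branch.
Under the coalescent, with distinct pendant lengths, this protection holds when $L\theta$ is small and can be lost when $L\theta$ is large.
Whether a similar opposition holds for nucleotide models remains open.

\begin{thebibliography}{99}

\bibitem{BT}
A.~Baernstein II and B.~A. Taylor.
Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space.
{\em Duke Math. J.}, 43:245--268, 1976.

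\bibitem{BNC}
O.~E. Barndorff-Nielsen and D.~R. Cox.
{\em Inference and Asymptotics}. Chapman and Hall, 1994.

\bibitem{WSB}
M.~S. Bayzid, S.~Mirarab, B.~Boussau, and T.~Warnow.
Weighted statistical binning: enabling statistically consistent genome-scale phylogenetic analyses.
{\em PLOS One}, 10:e0129183, 2015.

\bibitem{CF}
J.~A. Cavender and J.~Felsenstein.
Invariants of phylogenies in a simple case with discrete states.
{\em J. Classification}, 4:57--71, 1987.

\bibitem{Chernoff}
H.~Chernoff.
On the distribution of the likelihood ratio.
{\em Ann. Math. Statist.}, 25:573--578, 1954.

\bibitem{METAL}
G.~Dasarathy, R.~Nowak, and S.~Roch.
Data requirement for phylogenetic inference from multiple loci: a new distance method.
{\em IEEE/ACM Trans. Comput. Biol. Bioinform.}, 12:422--432, 2015.

\bibitem{Felsenstein}
J.~Felsenstein.
Cases in which parsimony or compatibility methods will be positively misleading.
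{\em Syst. Zool.}, 27:401--410, 1978.

\bibitem{astral}
S.~Mirarab, R.~Reaz, M.~S. Bayzid, T.~Zimmermann, M.~S. Swenson, and T.~Warnow.
ASTRAL: genome-scale coalescent-based species tree estimation.
{\em Bioinformatics}, 30:i541--i548, 2014.

\bibitem{NeymanScott}
J.~Neyman and E.~L. Scott.
Consistent estimates based on partially consistent observations.
{\em Econometrica}, 16:1--32, 1948.

\bibitem{RNW}
S.~Roch, M.~Nute, and T.~Warnow.
Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods.
{\em Syst. Biol.}, 68:281--297, 2019. Numbering follows arXiv:1803.02800.

\bibitem{RochWarnow}
S.~Roch and T.~Warnow.
On the robustness to gene tree estimation error (or lack thereof) of coalescent-based species tree methods.
{\em Syst. Biol.}, 64:663--676, 2015.

\bibitem{Siddall}
M.~E. Siddall.
Success of parsimony in the four-taxon case: long-branch repulsion by likelihood in the Farris zone.
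{\em Cladistics}, 14:209--220, 1998.

\bibitem{SteelSzekely}
M.~A. Steel and L.~A. Sz\'ekely.
Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications.
{\em SIAM J. Discrete Math.}, 15:562--575, 2002.

\bibitem{Susko2008}
E.~Susko.
On the distributions of bootstrap support and posterior distributions for a star tree.
{\em Syst. Biol.}, 57:602--612, 2008.

\bibitem{Susko2011}
E.~Susko.
Large sample approximations of probabilities of correct evolutionary tree estimation and biases of maximum likelihood estimation.
{\em Stat. Appl. Genet. Mol. Biol.}, 10(1), 2011.

\bibitem{SuskoRoger}
E.~Susko and A.~J. Roger.
Long branch attraction biases in phylogenetics.
{\em Syst. Biol.}, 70:838--843, 2021.

\end{thebibliography}

\appendix

\section{Proofs of the main results}

Throughout, $c$ and $C$ denote positive constants that may depend on $\lambda$ and $B$, but not on $L$ or $f$. They may change from line to line. We write $|\cdot|$ for the Euclidean norm on laws of patterns.

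\subsection*{Key lemmas}

Let $\sigma_u\in\{-1,1\}$ be the state of taxon $u$, and put $\phi_u=e^{-2\lambda_u}$ and $\Pi=\phi_a\phi_b\phi_c\phi_d$.
A law on patterns is determined linearly by the six moments $\E[\sigma_u\sigma_{u'}]$ and by $\E[\sigma_a\sigma_b\sigma_c\sigma_d]$.
On a tree, $\E[\sigma_u\sigma_{u'}]=e^{-2\,\mathrm{dist}(u,u')}$, and the four-fold moment is the product of the moments of the two cherries.
In particular, near $p$ the five branch lengths of $\tree_i$ are smooth functions of the law. Hence $\dim\VV=4$ and $d_i\notin\VV$.

We use the invariant $\Delta_1(q)=\mathrm{Cov}_q(\sigma_a\sigma_b,\sigma_c\sigma_d)$ of \cite{CF}, and its analogues $\Delta_2,\Delta_3$ for the other two splits.
On $\tree_i$ with pendant lengths $\lambda$ and internal length $t$,
\begin{equation}\label{eq:inv}
\Delta_i=0,\qquad \Delta_j=\Pi(1-e^{-4t})\quad(j\ne i).
\end{equation}
Put $Y_i=(\Delta_j+\Delta_k-\Delta_i)/(2\Pi)$ for $\{i,j,k\}=\{1,2,3\}$. These functions vanish on all star trees.

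\begin{proof}[Proof of Lemma~\ref{lem:geom}]
To compute expectations of functions of the pattern under $p$, we may fix the state at the center of the star to be $1$.
Then $\sigma_u=\phi_u(1+\xi_u)$, where the $\xi_u$ are independent and have mean zero. Since $\sigma_u^2=1$,
\begin{equation}\label{eq:xi}
\xi_u^2=x_u-2\xi_u,\qquad \E\xi_u^2=x_u,\qquad \E\xi_u^3=-2x_u .
\end{equation}
For a set $I$ of taxa let $\xi_I=\prod_{u\in I}\xi_u$. These products are orthogonal. Put
\[
\eta_1=\xi_{ab}+\xi_{cd},\qquad \eta_2=\xi_{ac}+\xi_{bd},\qquad \eta_3=\xi_{ad}+\xi_{bc},\qquad \zeta=\sum_{|I|\ge3}\xi_I .
\]

Let $U=\sigma_a\sigma_b-\phi_a\phi_b=\phi_a\phi_b(\xi_a+\xi_b+\xi_{ab})$, and define $V$ likewise from $c,d$. For $h\in\HH$,
\begin{equation}\label{eq:delta}
\Delta_1\big(p(1+h)\big)=\langle UV,h\rangle-\langle U,h\rangle\langle V,h\rangle .
\end{equation}
Multiplying out gives $UV=\Pi(\eta_2+\eta_3+\zeta)$, and the other splits are symmetric. So the linear part of $Y_i(p(1+h))$ is $\langle y_i,h\rangle$, where
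\[
y_i=\eta_i+\zeta/2 .
\]
The Gram matrix of $y_1,y_2,y_3$ is $\Sigma=\mathrm{diag}(v_1,v_2,v_3)+v_0\one\one^{\top}$. By the Sherman--Morrison formula, its inverse $J$ has entries
\[
J_{ii}=Nw_i,\qquad J_{ij}=-N\mu_i\mu_j\quad(i\neq j).
\]
Since $Y_i$ vanishes on star trees, $y_i$ is orthogonal to $\VV$. Thus the $y_i$ form a basis of $\NN$.

Differentiating \eqref{eq:inv} shows that $\langle y_j,d_i\rangle$ is $4$ if $i=j$ and $0$ otherwise.
The projection of $d_i$ on $\NN$ is therefore $4\sum_jJ_{ij}y_j$, and the three projections have Gram matrix $16J$. Normalizing gives
\begin{equation}\label{eq:S}
S_i=\sqrt N\,r_i\Big(y_i-\sum_j\mu_jy_j\Big)
\end{equation}
and $\langle S_i,S_j\rangle=J_{ij}/\sqrt{J_{ii}J_{jj}}=-r_ir_j$ for $i\ne j$.
The inverse Gram matrix of the $S_i$ has entries $\sqrt{J_{ii}J_{jj}}\,\Sigma_{ij}>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
{\it Existence of $R_i$.}
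The space $[0,\infty]^5$ of branch lengths on $\tree_i$ is compact, and $(\lambda,0)$ is its only point with law $p$.
A maximizer $p'$ for $q$ satisfies $\KL(q\|p')\le\KL(q\|p)$. So for $q$ near $p$, all maximizers on $\tree_i$ and on the star have parameters near $(\lambda,0)$.

Extend the formula for the law on $\tree_i$ to small negative internal lengths $t$.
At $q=p$ and $(\lambda,0)$, the Hessian of the log-likelihood is minus the Fisher information, which is nonsingular.
The Hessian thus stays negative definite on a fixed convex neighborhood of $(\lambda,0)$ for all $q$ near $p$.
By the implicit function theorem, the maximum $\ell(q,t)$ over nearby pendant lengths is smooth, satisfies $\partial_t^2\ell<0$, and has a smooth maximizer $\hat t(q)$.
Taylor's formula gives
\[
\ell(q,\hat t)-\ell(q,0)=\tfrac12\,\hat t^{\,2}\,\omega(q),\qquad \omega(q)=-2\int_0^1 s\,\partial_t^2\ell(q,s\hat t)\,ds>0 .
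\]
Put $R_i=\hat t\sqrt{\omega}$. By concavity the maximum over $t\ge0$ is attained at $\max(\hat t,0)$. Hence $\ell_i-\ell_\star=\frac12(R_i)_+^2$.

We now expand $R_i$ along three orthogonal subspaces that together span $\HH$.

{\it Directions orthogonal to $\VV$ and $S_i$.}
For such an $h$ and $q=p(1+\epsilon h)$, all five likelihood equations hold at $(\lambda,0)$. So $R_i(q)=0$, and the linear and quadratic terms both vanish on this subspace.

{\it The direction $S_i$.}
Let $q=p(1+\epsilon S_i)$. The maximizer on the star is still $p$, because $S_i\perp\VV$.
The vector $pS_i$ is tangent to the extended model, which therefore contains a law within $\bigo(\epsilon^2)$ of $q$.
It follows that the fitted law has divergence $\bigo(\epsilon^4)$ from $q$, that $\hat t=\epsilon/(4\sqrt{Nw_i})+\bigo(\epsilon^2)$, and that
\[
\tfrac12R_i(q)^2=\KL(q\|p)+\bigo(\epsilon^4)=\tfrac12\epsilon^2-\tfrac16\epsilon^3\,\E_pS_i^3+\bigo(\epsilon^4).
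\]
Thus $R_i(q)=\epsilon-\frac16\epsilon^2\,\E_pS_i^3+\bigo(\epsilon^3)$.

{\it Directions in $\VV$.}
The function $R_i$ vanishes on star trees, so its linear part vanishes on $\VV$. With the previous two cases, this shows that the linear part is $\langle S_i,h\rangle$.
By \eqref{eq:S}, the function $\sqrt N r_i(Y_i-\sum_j\mu_jY_j)$ has the same linear part, and it too vanishes on star trees.
Expanding the difference along curves of star trees shows that the two functions have the same quadratic part on $\VV$.

Let subscripts $\VV$ and $\NN$ denote projections. By \eqref{eq:delta}, the trace on $\VV$ of the quadratic part of $\Delta_1$ is $-\langle U_\VV,V_\VV\rangle$. This equals $\langle U_\NN,V_\NN\rangle$, because $\langle U,V\rangle=0$.
Both $U$ and $V$ are orthogonal to $y_2$ and $y_3$, while $\langle U,y_1\rangle=\phi_a\phi_bx_ax_b$ and $\langle V,y_1\rangle=\phi_c\phi_dx_cx_d$.
So the trace is $\Pi E_4J_{11}=\Pi E_4Nw_1$.
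By symmetry, the corresponding trace for $Y_i$ is $E_4N\big(\frac12\sum_jw_j-w_i\big)$.
Since $1-\sum_j\mu_j=\mu_0$, the trace of $Q_i$ on $\VV$ is
\[
N^{3/2}E_4\,r_i\Big(\frac{\mu_0}2\sum_jw_j-w_i+\sum_j\mu_jw_j\Big)=N^{3/2}E_4\,r_i(M-w_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $X_L=\sqrt L(\hat q/p-1)\in\HH$. Each score has the form $\E F_{i,L}(X_L)$.
Here $F^\pml_{i,L}=L(\ell_i-\ell_\star)(\hat q)$; $F^\sm_{i,L}$ is the probability, over the breaking of ties, that the ML tree is $\tree_i$; and $F^\wsb_{i,L}=F^\sm_{i,L}\one\{\Psi^\sm_{i,L}>B\}$.
The last formula holds because the bootstrap draws sites from $\hat q=p(1+X_L/\sqrt L)$.
The last two functions lie in $[0,1]$, and
\begin{equation}\label{eq:bound}
0\le F^\pml_{i,L}(X_L)\le L\,\KL(\hat q\|p)\le\|X_L\|^2 .
\end{equation}

Let $y_L\to y$ in $\HH$. By Lemma~\ref{lem:root}, $\sqrt L\,R_i\big(p(1+y_L/\sqrt L)\big)\to Z_i(y)$. Hence $F^\pml_{i,L}(y_L)\to\psi^\pml_i(y)$.
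If $y\in C_i$, then $\tree_i$ is eventually the unique ML tree. If $y\in C_0$, then eventually all three topologies tie with the star.
So $F^\sm_{i,L}(y_L)\to\psi^\sm_i(y)$ for $y$ outside a null set.

Now let $h_L\to h$, and draw the sites $\chi_1,\dots,\chi_L$ from $p(1+h_L/\sqrt L)$. The derivative of $\Psi_{i,L}$ at $h_L$ in a direction $g\in\HH$ is
\[
\E\bigg[F_{i,L}(X_L)\,\frac1{\sqrt L}\sum_{n=1}^L\frac{g(\chi_n)}{1+h_L(\chi_n)/\sqrt L}\bigg].
\]
The summands are bounded and centered. By the central limit theorem for triangular arrays, $X_L$ and the normalized sum converge jointly to $(h+X,\langle g,X\rangle)$. All their moments stay bounded.
For the first two methods, the extended continuous mapping theorem and \eqref{eq:bound} give $\Psi_{i,L}(h_L)\to\Psi_i(h)$. They also show that the derivative converges to $\E[\psi_i(h+X)\langle g,X\rangle]=\partial_g\Psi_i(h)$.
Since the sequence $h_L$ was arbitrary, the convergence is locally uniform.

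For WSB*, note that $\Psi_i^\sm$ is real analytic and nonconstant, so $\{\Psi_i^\sm=B\}$ is a null set.
By the case just proved, $F^\wsb_{i,L}(y_L)\to\psi_i^\wsb(y)$ for $y$ outside a null set. The same argument now applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
The function $\Delta_j$ is Lipschitz and vanishes on every law $p'$ arising on $\tree_j$. By Pinsker's inequality, $\KL(q\|p')\ge c\,\Delta_j(q)^2$ for all such $p'$.
The entries of $p_f$ are bounded below uniformly in $f$, so $\KL(q\|p_f)\le C|q-p_f|^2$.
By \eqref{eq:inv}, $\Delta_j(p_f)\ge c\bar f$. Therefore, for every $q$,
\[
\ell_1(q)-\ell_j(q)\ \ge\ c\,\Delta_j(q)^2-C|q-p_f|^2\ \ge\ c\bar f^2-C|q-p_f|^2 .
\]
We have $\E|\hat q-p_f|^2\le1/L$, so $\score_1^\pml-\score_j^\pml\ge cL\bar f^2-C$.
By Markov's inequality, the ML tree differs from $\tree_1$ with probability at most $C/(L\bar f^2)$.
The same bound holds for a bootstrap replicate $\hat q^*$, since $\E|\hat q^*-p_f|^2\le2/L$.
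By Markov's inequality again, the support of $\tree_1$ is at most $B$ with probability at most $C/((1-B)L\bar f^2)$.
The hypotheses give $L\bar f^2\ge K_0^2$, so it suffices to take $K_0$ large.
\end{proof}

By Lemma~\ref{lem:long}, in Theorems~\ref{thm:part}--\ref{thm:wsb} it remains to find the sign of $D_{j,L}$ on the fixed interval $[0,\delta_0]$, where $\delta_0=4K_0\sqrt{Nw_1}$. We also know that $D_{j,L}(\delta_0)\ge c$.
We will use one exact symmetry. If $v_1=v_2$, then \eqref{eq:factor} gives $\lambda_a=\lambda_d$ or $\lambda_b=\lambda_c$. Exchanging the two taxa concerned preserves $p$ and exchanges $\tree_1$ with $\tree_2$. The case $v_1=v_3$ is the same. So for every method and every $L$,
\begin{equation}\label{eq:tie}
v_j=v_1\quad\Longrightarrow\quad D_{j,L}(0)=0 .
\end{equation}

\subsection*{Partitioned ML on the CFN model}

\begin{proof}[Proof of Claim~\ref{claim:part}(a)]
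Write $Z=Z_i(X_L)$ and $m_3=\E_pS_i^3$. Lemma~\ref{lem:root} and the inequality $|\frac12(z+s)_+^2-\frac12z_+^2-z_+s|\le\frac12s^2$ give
\begin{equation}\label{eq:taylor}
F_{i,L}^\pml(X_L)=\tfrac12Z_+^2+\frac{Z_+Q_i(X_L)}{\sqrt L}+\bigo\Big(\frac{\|X_L\|^4}L\Big)
\end{equation}
when $\|X_L\|\le\epsilon\sqrt L$, for a small fixed $\epsilon$.
When $\|X_L\|>\epsilon\sqrt L$, each term of \eqref{eq:taylor} is itself $\bigo(\|X_L\|^4/L)$, by \eqref{eq:bound}. So \eqref{eq:taylor} always holds, and its remainder has expectation $\bigo(1/L)$.

For the first term, use $\frac12z_+^2=\frac14(z^2+z|z|)$ and
\[
z|z|=\frac4\pi\int_0^\infty\frac{tz-\sin tz}{t^3}\,dt .
\]
The variable $Z$ is a normalized sum of $L$ bounded i.i.d.\ variables with moments $0,1,m_3$. Expanding the logarithm of its characteristic function gives, for $0\le t\le\epsilon\sqrt L$ and $\epsilon$ small,
\[
\E\sin tZ=-\frac{m_3t^3}{6\sqrt L}\,e^{-t^2/2}+\bigo\Big(\frac{t^4+t^6}{L}\,e^{-t^2/4}\Big).
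\]
Since $\E Z=0$, the range $t>\epsilon\sqrt L$ contributes $\bigo(1/L)$ to $\E[Z|Z|]$. (In particular, no non-lattice condition is needed.) Hence
\[
\E\,\tfrac12Z_+^2=\frac14+\frac{m_3}{6\sqrt{2\pi L}}+\bigo(1/L).
\]

For the second term, the central limit theorem and bounded moments give $\E[Z_+Q_i(X_L)]\to\E[Z_i(X)_+Q_i(X)]$.
The positive part of a standard normal variable has first moment $1/\sqrt{2\pi}$ and third moment $2/\sqrt{2\pi}$. Cross terms vanish by independence. By Lemma~\ref{lem:root}, the limit is
\[
\frac1{\sqrt{2\pi}}\Big(N^{3/2}E_4r_i(M-w_i)-\frac{m_3}3\Big).
\]
This proves the expansion in the claim with
\begin{equation}\label{eq:b}
b_i=N^{3/2}E_4\,r_i(M-w_i)-\frac{m_3}6 .
\end{equation}

It remains to compute $m_3$. By \eqref{eq:xi}, $\E[\xi_I\xi_{I'}\xi_{I''}]$ vanishes if some taxon lies in exactly one of the three sets. Otherwise it equals $(-2)^{|I\cap I'\cap I''|}\prod_{u\in I\cup I'\cup I''}x_u$. For $j\ne k$ this gives
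\begin{gather*}
\E\eta_j^3=4v_j,\qquad \E\eta_j^2\eta_k=0,\qquad \E\eta_1\eta_2\eta_3=E_3,\qquad \E\eta_j^2\zeta=2E_4,\\
\E\eta_j\eta_k\zeta=-2E_3,\qquad \E\eta_j\zeta^2=4E_3-4E_4,\qquad \E\zeta^3=16E_4-8E_3 .
\end{gather*}
We spell out the last two. In $\E[\xi_{ab}\zeta^2]$, the terms with $I'=I''\in\{abc,abd\}$ give $4x_ax_b(x_c+x_d)$, and those with $c,d\in I'\cap I''$ give $(4-8+2)E_4$.
In $\E\zeta^3$, three equal sets of size three give $-8E_3$. The terms in which $0$, $1$, $2$ or $3$ of the sets omit a taxon, the omitted taxa being distinct, give $(16-96+144-48)E_4$.

For real $c_1,c_2,c_3$ with sum $s$, we have $\sum_jc_jy_j=\sum_jc_j\eta_j+s\zeta/2$. Expand the cube and use $\sum_jc_j^3=s^3-3s\sum_{j<k}c_jc_k+3c_1c_2c_3$. The result is
\[
\E\Big(\sum_jc_jy_j\Big)^3=\sum_j(4v_j+2E_3)c_j^3+E_4\,s\Big(3\sum_jc_j^2-s^2\Big).
\]
By \eqref{eq:S}, we need this for $c_i=1-\mu_i$, $c_j=-\mu_j$, $c_k=-\mu_k$, so that $s=\mu_0$.
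Substitute $Nv_j=1/\mu_j$, $NE_3=4(1-\beta)/\mu_0$ and $NE_4=4\beta/\mu_0$ to obtain
\begin{align*}
m_3=\frac{4\sqrt N}{\mu_0}\,r_i^3\bigg\{&\mu_0\Big[\frac{(1-\mu_i)^3}{\mu_i}-\mu_j^2-\mu_k^2\Big]
+2(1-\beta)\big[(1-\mu_i)^3-\mu_j^3-\mu_k^3\big]\\
&+\beta\mu_0\big[3(1-\mu_i)^2+3\mu_j^2+3\mu_k^2-\mu_0^2\big]\bigg\}.
\end{align*}
Split the first term with weights $1-\beta$ and $\beta$, and use $r_i^3=\sqrt{w_i}\,\mu_i/(1-\mu_i)^2$. This gives $m_3=4\sqrt{Nw_i}\,W_i/\mu_0$.
Inserting it in \eqref{eq:b} yields $b_i=-2\sqrt N\,\Gamma_i/(3\mu_0)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:part}(b)]
The statement concerns only the star tree, so we may relabel the taxa and assume $v_1>v_2$. We must show that $\Gamma_2>\Gamma_1$. In this proof write
\[
(s,t,z,e)=(\mu_1,\mu_2,\mu_3,\mu_0),\qquad A=z+e=1-s-t,\qquad P=st .
\]
Then $s<t$ and $r_1<r_2$. We will use the identities
\[
(1-s)(1-t)=A+P,\qquad w_1+w_2=A(1-A)+2P,\qquad w_1w_2=P(A+P).
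\]

{\it Step 1: $W_2\ge W_1\ge e(1-s)$.}
Let $g(y)=\frac{y}{y+A}\cdot\frac{e+2y}{y+A}$. Both factors increase on $y>0$, because $e<2A$. Direct subtraction gives
\begin{align*}
W_2'-W_1'&=(t-s)(e+2z)\Big[1-\frac{z^2(1-P)}{(A+P)^2}\Big]+P\,[g(t)-g(s)],\\
W_2''-W_1''&=(t-s)\Big[2+\frac{(2z^2-e^2)(1-P)+2P(P-A^2)}{(A+P)^2}\Big].
\end{align*}
The first difference is nonnegative because $z\le A$. So is the second, because its numerator is at least $-A^2-2PA^2\ge-2A^2$.

Next, $t^2(e+2t)+z^2(e+2z)\le2(1-s)^3$, which gives $W_1'\ge e(1-s)$. Also $e\le1-s$, which gives $W_1''\ge1$. This completes Step 1.

{\it Step 2: the first term of $\Gamma$.}
Since $\sqrt{w_i}=r_i/(1+r_i^2)$ and $\sqrt{w_1w_2}\le\frac12(w_1+w_2)$,
\[
\frac{\sqrt{w_2}-\sqrt{w_1}}{r_2-r_1}=A+P-\sqrt{w_1w_2}\ \ge\ \frac{A(1+A)}2 .
\]
Moreover $1-s\ge(1+A)/2$ and $(1+A)^2\ge4A$. With Step 1 we get
\begin{equation}\label{eq:step2}
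\sqrt{w_2}\,W_2-\sqrt{w_1}\,W_1\ \ge\ (r_2-r_1)\,eA^2 .
\end{equation}

{\it Step 3: the second term of $\Gamma$.}
We have $w_2-w_1=(t-s)A$ and $r_2^2-r_1^2=(t-s)/(A+P)$. Therefore
\begin{align*}
\frac{r_2w_2-r_1w_1}{r_2-r_1}&=\frac{w_1+w_2}2+\frac{A(A+P)(r_1+r_2)^2}2\\
&=A(1-A)+P-AP+A\sqrt{w_1w_2}.
\end{align*}
Expanding the definition of $M$ gives
\begin{align*}
M&=A(1-A)+P-(3A-e)P+e\Big(z+\frac e2\Big)(z-s-t)\\
&\le A(1-A)+P-AP+eA^2 .
\end{align*}
Since $\sqrt{w_1w_2}\ge A\sqrt P$, it follows that
\begin{equation}\label{eq:step3}
r_2(w_2-M)-r_1(w_1-M)\ \ge\ (r_2-r_1)\,A^2\big(\sqrt P-e\big).
\end{equation}

{\it Step 4: $\sqrt P\ge2\beta e$.}
By the inequality of arithmetic and geometric means,
\[
2\sqrt{v_1v_2}\le v_1+v_2=E_4\Big(\frac1{x_a}+\frac1{x_d}\Big)\Big(\frac1{x_b}+\frac1{x_c}\Big)\le\frac{E_3^2}{4E_4}.
\]
Hence $\sqrt P/e=v_0/\sqrt{v_1v_2}\ge2E_4(E_3+E_4)/E_3^2\ge2\beta$.

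Combining \eqref{eq:step2}, \eqref{eq:step3} and Step 4,
\[
\Gamma_2-\Gamma_1\ \ge\ (r_2-r_1)\,eA^2\,(1-6\beta+12\beta^2)\ \ge\ \tfrac14(r_2-r_1)\,eA^2>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
Let $Z$ be standard normal. By Lemma~\ref{lem:geom},
\[
D_j(\delta)=\tfrac12\E(Z+\delta)_+^2-\tfrac12\E(Z-r_1r_j\delta)_+^2 .
\]
So $D_j(0)=0$, $D_j'>0$ everywhere, and $D_j'(0)=(1+r_1r_j)/\sqrt{2\pi}$.
By \eqref{eq:C1}, $D_{j,L}$ is strictly increasing on $[0,\delta_0]$ for large $L$.
By Claim~\ref{claim:part} and \eqref{eq:tie}, $D_{j,L}(0)$ has the sign of $v_1-v_j$ for large $L$.
Together with Lemma~\ref{lem:long}, this proves (a). In case (b) it shows that $D_{j,L}$ has a unique zero $\delta_L$, where its sign changes from negative to positive.

Since $D_j(\delta)>0$ for $\delta>0$, we have $\delta_L\to0$. The mean value theorem and \eqref{eq:C1} now give
\[
\sqrt L\,\delta_L\to\frac{b_j-b_1}{1+r_1r_j}.
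\]
As $f_j^\pml(L)=\delta_L/(4\sqrt{Nw_1L})$, this is \eqref{eq:kappa}.
\end{proof}

The proof, with Lemma~\ref{lem:long}, also gives a margin that we need later. For large $L$,
\begin{equation}\label{eq:marginP}
v_j<v_1\quad\Longrightarrow\quad \score_1^\pml-\score_j^\pml\ge c\,\frac{1+L\bar f^2}{\sqrt L}\quad\text{for all }f\ge0 .
\end{equation}

\subsection*{Summary methods on the CFN model}

The functions $\psi_i$ depend only on the projection on $\NN$. In this subsection and the next we therefore work in $\NN$, on which $Z_1,Z_2,Z_3$ are linear coordinates. Let $\gamma_h$ be the density of the Gaussian law on $\NN$ with mean $h$ and identity covariance.
The comparisons use a reflection, in the manner of two-point symmetrization \cite{BT}.

Let $\{i,j,k\}=\{1,2,3\}$ with $r_i\le r_j$. Let $\rho$ be the orthogonal reflection that exchanges $S_i$ and $S_j$, and let $H=\{Z_i>Z_j\}$.
Then $\rho$ exchanges the coordinates $Z_i$ and $Z_j$, and Lemma~\ref{lem:geom} gives
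\[
Z_k\circ\rho=Z_k-\alpha(Z_i-Z_j),\qquad \alpha=\frac{r_k(r_j-r_i)}{1+r_ir_j}\ge0 .
\]
So on $H$ the reflection does not increase $Z_k$. Consequently
\begin{equation}\label{eq:reflect}
\rho(C_i)\subseteq C_j,\qquad \rho(C_0\cap H)\subseteq C_0 .
\end{equation}
If $r_i<r_j$, then $C_j\setminus\rho(C_i)$ has positive measure. Indeed, it contains the image under $\rho$ of the nonempty open set
\[
\{\max(0,Z_j)<Z_i<Z_k<Z_i+\alpha(Z_i-Z_j)\}.
\]

\begin{proof}[Proof of Claim~\ref{claim:sum}]
The first assertion follows from the strict inclusion above, because $\gamma_0$ is invariant under $\rho$.

For the second, take $j=2$; the case $j=3$ is the same. We have $D_2(\delta)=\int_{C_1}\gamma_{\delta S_1}-\int_{C_2}\gamma_{\delta S_1}$.
By the divergence theorem, the derivative of each integral is a sum over the three facets of its cone. Each term is the surface integral of $\gamma_{\delta S_1}$ over the facet, times the inner product of $S_1$ with the inward unit normal.
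The inward normals of $C_1$ point along $S_1$, $S_1-S_2$ and $S_1-S_3$, and the inner products are
\[
1,\qquad \sqrt{(1+r_1r_2)/2},\qquad \sqrt{(1+r_1r_3)/2}.
\]
Those of $C_2$ point along $S_2$, $S_2-S_1$ and $S_2-S_3$. The inner products are $-r_1r_2$, $-\sqrt{(1+r_1r_2)/2}$, and a number at most $1$.
Let $A_{kl}$ be the surface integral over the facet shared by $C_k$ and $C_l$. Then
\begin{equation}\label{eq:flux}
D_2'(\delta)\ \ge\ \frac{2A_{12}+A_{13}}{\sqrt2}-A_{23}.
\end{equation}

Let $\nu$ be the unit vector with $Z_1(\nu)=Z_2(\nu)=Z_3(\nu)>0$, and call this common value $z_0$. By the last assertion of Lemma~\ref{lem:geom}, $\nu$ is a combination of $S_1,S_2,S_3$ with positive coefficients.
For $\{k,l,n\}=\{1,2,3\}$, let $e_{kl}$ be the unit vector orthogonal to $\nu$ with $Z_k(e_{kl})=Z_l(e_{kl})>Z_n(e_{kl})$.
A positive combination of these three coordinates equals $\langle\nu,e_{kl}\rangle=0$. Therefore $Z_k(e_{kl})>0>Z_n(e_{kl})$.
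It follows that the facet between $C_k$ and $C_l$ lies in the half-plane $\{s\nu+te_{kl}:t\ge0\}$ and contains the quadrant $s,t\ge0$.

On that quadrant we have $Z_1\ge z_0s$ if $kl$ is $12$ or $13$. On the half-plane for $kl=23$ we have $Z_1\le z_0|s|$.
Since $\gamma_{\delta S_1}=\gamma_0\,e^{\delta Z_1-\delta^2/2}$ and $\delta\ge0$, we conclude that $A_{12},A_{13}\ge A_*$ and $A_{23}\le2A_*$, where
\[
A_*=(2\pi)^{-3/2}\int_0^\infty\!\!\int_0^\infty e^{\delta z_0s-(s^2+t^2+\delta^2)/2}\,ds\,dt .
\]
By \eqref{eq:flux}, $D_2'(\delta)\ge(3/\sqrt2-2)A_*>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
By Claim~\ref{claim:sum}, \eqref{eq:C1} and \eqref{eq:tie}, for large $L$ the function $D_{j,L}$ is strictly increasing on $[0,\delta_0]$, and $D_{j,L}(0)$ has the sign of $v_j-v_1$.
Together with Lemma~\ref{lem:long}, this gives (a) and the existence of the threshold in (b).
In case (b) we have $D_j(0)<0<D_j(\delta_0)$. So the zero of $D_{j,L}$ converges to the unique zero $\delta_j>0$ of $D_j$, and $\kappa_j'=\delta_j/(4\sqrt{Nw_1})$.
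\end{proof}

\subsection*{WSB* pipeline on the CFN model}

\begin{proof}[Proof of Claim~\ref{claim:wsb}]
Keep the notation of \eqref{eq:reflect}, with $r_i\le r_j$. We first show that
\begin{equation}\label{eq:wsb}
\psi_i^\wsb=0\ \text{ outside }H,\qquad \psi_i^\wsb\le\psi_j^\wsb\circ\rho\ \text{ everywhere}.
\end{equation}

For $y\in H$ we have $\psi_i^\sm(\rho y)\le\frac13$. We also have $\psi_i^\sm(y)+\psi_i^\sm(\rho y)\le1$, because $y\in C_i$ implies $\rho y\in C_j$.
If $h\notin H$, then $\gamma_h(\rho y)\ge\gamma_h(y)$ for $y\in H$, and so
\[
\psi_i^\sm(y)\gamma_h(y)+\psi_i^\sm(\rho y)\gamma_h(\rho y)\le\tfrac12\big[\gamma_h(y)+\gamma_h(\rho y)\big].
\]
Integrating over $H$ gives $\Psi_i^\sm(h)\le\frac12\le B$. This is the first part of \eqref{eq:wsb}.

Now let $g=\psi_j^\sm\circ\rho-\psi_i^\sm$. For $y\in H$, \eqref{eq:reflect} gives $g(y)\ge0$ and
\[
g(y)+g(\rho y)=\one_{C_j}(\rho y)-\one_{C_i}(y)\ge0 .
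\]
If $h$ is in the closure of $H$, then $\gamma_h(y)\ge\gamma_h(\rho y)$ for $y\in H$. Hence
\[
\Psi_j^\sm(\rho h)-\Psi_i^\sm(h)
=\int_H\Big\{g(y)\big[\gamma_h(y)-\gamma_h(\rho y)\big]+\big[g(y)+g(\rho y)\big]\gamma_h(\rho y)\Big\}\,dy\ \ge0,
\]
with strict inequality if $r_i<r_j$. Together with $g\ge0$ on $H$, this proves the second part of \eqref{eq:wsb}.

Suppose that $r_i<r_j$. Then $\Psi_i^\sm(0)<\Psi_j^\sm(0)$, so $\Psi_i^\sm(0)<\frac12\le B$.
The ray $\{sS_i:s>0\}$ lies in the open cone $C_i$, and $\Psi_i^\sm(sS_i)\to1$ as $s\to\infty$.
Just before the first point of the ray at which $\Psi_i^\sm=B$, we have $\Psi_i^\sm<B<\Psi_j^\sm\circ\rho$.
So there is an open set on which $\psi_i^\wsb=0$ and $\psi_j^\wsb\circ\rho=1$.
Integrating \eqref{eq:wsb} against $\gamma_0$ gives $\Psi_i^\wsb(0)<\Psi_j^\wsb(0)$.

Finally, let $j\in\{2,3\}$ and $v_j\ge v_1$, so that $r_j\le r_1$. Apply \eqref{eq:wsb} to the pair $(j,1)$ in place of $(i,j)$. This gives
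\[
D_j^\wsb(\delta)\ \ge\ \int\psi_j^\wsb\,(\gamma_{\delta S_j}-\gamma_{\delta S_1})
=e^{-\delta^2/2}\int\psi_j^\wsb\,\big(e^{\delta Z_j}-e^{\delta Z_1}\big)\,\gamma_0 ,
\]
with equality if $v_j=v_1$.
The function $\psi_j^\wsb$ is nonnegative, is positive on an open set, and vanishes unless $Z_j>Z_1$.
So the right-hand side is positive for $\delta>0$ and has positive derivative at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wsb}]
We combine Claim~\ref{claim:wsb} with \eqref{eq:C1}, taking $L$ large.
If $v_j>v_1$, then $D_j>0$ on $[0,\delta_0]$, and so $D_{j,L}>0$ there.
If $v_j=v_1$, then $D_{j,L}(0)=0$ by \eqref{eq:tie}. For a small fixed $\epsilon$ we also have $D_{j,L}'>0$ on $[0,\epsilon]$ and $D_{j,L}>0$ on $[\epsilon,\delta_0]$.
If $v_j<v_1$, then $D_j(0)<0$, so $D_{j,L}<0$ on a fixed interval $[0,\epsilon]$.
Lemma~\ref{lem:long} completes the proof.
\end{proof}

The last two proofs, with Lemma~\ref{lem:long}, also show that for large $L$,
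\begin{equation}\label{eq:marginS}
v_j>v_1\quad\Longrightarrow\quad \score_1^\sm-\score_j^\sm\ge c\ \text{ and }\ \score_1^\wsb-\score_j^\wsb\ge c\quad\text{for all }f\ge0 .
\end{equation}

\subsection*{Agreement on the CFN model}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
(a) Let $j\in\{2,3\}$. If $v_j\le v_1$, then $\tree_j$ is not a limit tree of partitioned ML, by Theorem~\ref{thm:part}(a).
Otherwise it is not a limit tree of either of the other methods, by Theorems~\ref{thm:sum}(a) and~\ref{thm:wsb}(a).

(b) By \eqref{eq:factor} and its analogue for $v_1-v_3$, the sign of $v_j-v_1$ is nonzero and constant on $\mathcal K$.
The scores are averages over $(\lambda,f)$. So it suffices to show that, for large $L$, the differences in \eqref{eq:marginP} or in \eqref{eq:marginS}, whichever applies, are positive for all $\lambda\in\mathcal K$ and all $f$.

If not, positivity fails along a sequence $L\to\infty$ with pendant lengths $\lambda^{(L)}\to\lambda\in\mathcal K$.
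Repeat the preceding proofs with the star tree $\lambda^{(L)}$ as the base point.
The function $R_i$ constructed at $\lambda$ serves for all nearby base points, and $S_i$, $Q_i$ and $b_i$ vary continuously.
The constants in Lemma~\ref{lem:long} and in the remainder terms are locally uniform, and the central limit theorem applies in its form for triangular arrays.
Hence \eqref{eq:C1} and Claim~\ref{claim:part}(a) hold along the sequence, with the limits that belong to $\lambda$.
Since $v_j\ne v_1$ at $\lambda$, the bound \eqref{eq:marginP} or \eqref{eq:marginS} follows along the sequence. This is a contradiction.
\end{proof}

\subsection*{Extension to the MSC+CFN model}

\begin{proof}[Proof of Theorem~\ref{thm:msc}]
Let $p_G$ be the law of a pattern on the random gene tree $G$.
The distance between taxa $u,u'$ in $G$ exceeds their distance in the species tree by $2\tau_{uu'}$, where $\tau_{uu'}$ is the time their lineages spend in a common population before they coalesce.
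This time is stochastically dominated by an exponential variable of mean $\theta/2$.
So $\tau=\sum\tau_{uu'}$ satisfies $\E\tau\le C\theta$ and $\E\tau^3\le C\theta^3$.

On any four-taxon tree, the four-fold moment is the largest of the three products of complementary pair moments. The law of a pattern is therefore a Lipschitz function of the six distances, and $|p_G-p_f|\le C\tau$.

For laws $P,P'$ on a finite set and a function $F$, the Cauchy--Schwarz inequality gives
\[
|\E_PF-\E_{P'}F|\le\big\|\sqrt P-\sqrt{P'}\big\|_2\,\big(\|F\|_{L^2(P)}+\|F\|_{L^2(P')}\big).
\]
Take $P=p_G^{\otimes L}$, $P'=p_f^{\otimes L}$ and $F=F_{i,L}(X_L)$.
Squared Hellinger distance is subadditive over products, and $p_f$ is bounded below. So the first factor is at most $C\sqrt L\,\tau$.
By \eqref{eq:bound}, when the sites have law $p'$, the $L^2$ norm of $F^\pml_{i,L}(X_L)$ is at most $C(1+L|p'-p|^2)$. Also $|p_f-p|\le C\bar f$.
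Hence replacing $p_f$ by $p_G$ changes the scores by at most
\begin{equation}\label{eq:perturb}
\begin{cases}
C\sqrt L\,\tau\,(1+L\bar f^2+L\tau^2)&\text{for partitioned ML},\\
C\sqrt L\,\tau&\text{for the other two methods}.
\end{cases}
\end{equation}

(a) Let $\theta\le c_0/L$ with $c_0\le1$. The expectations of the two bounds in \eqref{eq:perturb} are at most $Cc_0(1+L\bar f^2)/\sqrt L$ and $Cc_0/\sqrt L$.
For small $c_0$, these are less than half of the margins in \eqref{eq:marginP} and \eqref{eq:marginS}.
The pendant lengths are distinct, so $v_j\ne v_1$ for $j\in\{2,3\}$. One of the two margins therefore excludes $\tree_j$, as in the proof of Theorem~\ref{thm:agree}(a).

(b) Take the balanced species tree in which both branches below the root have length $f/2$, and let all $\theta_e$ equal $\theta=K/L$.
First let $f=0$. Then all four lineages enter the root population, and their genealogy there is $\theta$ times a coalescent tree $G_1$ whose law does not depend on $L$.

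Suppose that $G_1$ has unrooted topology $\tree_k$ and internal length $t$. Then $p_G/p-1=\theta h+\bigo(\theta^2)$ for some $h\in td_k+\VV$ determined by $G_1$.
We have $\nabla\Psi_i^\pml(0)=S_i/\sqrt{2\pi}$ and $\langle S_i,d_k\rangle=4J_{ik}/\sqrt{J_{ii}}$. So by Lemma~\ref{lem:limit}, replacing $p$ by $p_G$ changes $\sqrt{2\pi L}\,\score_i^\pml$ by an amount that converges to $4KtJ_{ik}/\sqrt{J_{ii}}$.
The bound \eqref{eq:perturb} allows us to average over $G_1$ by dominated convergence.

By exchangeability, $\bar t=\E[t\,\one\{G_1\text{ has topology }\tree_k\}]$ is positive and does not depend on $k$. Also $\sum_kJ_{ik}/\sqrt{J_{ii}}=\sqrt N\mu_0r_i$.
With Claim~\ref{claim:part}(a), the scores under the MSC+CFN model are
\[
\score_i^\pml=\frac14+\frac{b_i+4K\bar t\sqrt N\mu_0\,r_i+o(1)}{\sqrt{2\pi L}} .
\]
For $K$ large, and then $L$ large, the unique maximizer is the topology with the largest $r_i$, that is, with the smallest index.
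For the other two methods, \eqref{eq:perturb} and Lemma~\ref{lem:limit} show that the scores converge to $\Psi_i(0)$. By Claims~\ref{claim:sum} and~\ref{claim:wsb}, they have the same unique maximizer.

For fixed $L$, the law of a locus is continuous in $f$ at $0$. So these strict inequalities persist for small $f>0$.
By hypothesis, the common limit tree is not $\tree_1$.
\end{proof}

\end{document}
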